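\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Rk}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hp}{\widehat\phi}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\Err}{\mathcal E}
\newcommand{\A}{\mathsf A}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Infinite Trees of Cantor Sets Characterize\\ Universal Learnability under Constraints}
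\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which concept classes are \emph{universally PACC learnable}, that is, admit a learner whose output becomes optimal and feasible on every feasible instance of a constrained statistical learning problem. The losses are bounded, Lipschitz and possibly nonconvex. Without constraints every class is learnable. With constraints, we prove that a real-valued class is learnable if and only if it shatters no infinite \emph{GCL tree}, a new structure whose nodes are Cantor sets. Thus universal kernel spaces, bounded Lipschitz functions and convex polygons are learnable, while continuous functions and closed convex sets are not. No condition on finite projections, and no countable decomposition into Glivenko--Cantelli classes, captures this boundary. Whenever learning is possible, a minimax Lagrangian rule achieves it, with a multiplier budget computed from unlabeled data and with no constraint qualification, attainment or recovery condition. The obstruction disappears when Slater's condition and nonatomicity hold together, and survives under either one alone. For binary classes we also find all optimal learning curves. There are five: $e^{-o(n)}$, $o(\sqrt{\log n/n})$, $\sqrt{\log n/n}$ with leading constant exactly one, arbitrarily slow, and nonconvergent.
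\end{abstract}

\section{Introduction}

A deployed predictor usually has to meet requirements other than accuracy, such as a cap on false alarms, a fairness criterion or a safety level. Constrained statistical learning writes each requirement as a bound on an expected loss, possibly under its own distribution, and minimizes one further expected loss subject to these bounds. The losses are often nonconvex. The accepted standard of success is \textbf{PACC learnability} \cite{CR20}: with high probability, the output should be nearly optimal and nearly feasible.

For classes of finite VC dimension, Chamon and Ribeiro \cite{CR20} showed that constraints make learning no harder. Nonconvex duality theory, however, calls for much larger classes \cite{CPCR23}, on which no distribution-free sample size exists. Rahimi, Pougkakiotis and Kalogerias \cite{RPK26} therefore introduced \textbf{universal} PACC learnability, in which the sample size may depend on the distributions. They established it for a dual learner over a universal reproducing kernel Hilbert space (RKHS). Their result assumes nonatomic marginals, Slater's condition, an empirical recovery condition and a vanishing closure--realization gap. Their definition raises two basic questions. \emph{Which classes are universally PACC learnable, and how fast can they be learned?}

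Without constraints the first question is trivial. Empirical risk minimization over a slowly growing dense family is consistent against all measurable functions, because the approximation error tends to zero and the learner never needs to know its size. With constraints the learner does need to know. An approximant of a feasible predictor is slightly infeasible, and so is a predictor that truly violates the constraints. A tolerance that shrinks too fast rejects the first, which may cost a constant in the objective. A tolerance that does not shrink accepts the second.

\medskip\noindent\textbf{Our approach: making the approximation error observable.}
We show that a class is learnable exactly when a vanishing upper bound on its approximation error can be computed from data. Whether such a bound exists is decided by an infinite game. In each round an adversary displays pure label noise on a Cantor set, and then reveals that it was a large finite sample with deterministic labels. If the adversary can go on forever, with one member of the class fitting all the revealed labels, then every learner fails infinitely often. Otherwise the game has a countable ordinal rank, and we convert this rank into the required bound.

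\medskip\noindent Our contributions are the following.
\begin{enumerate}[itemsep=3pt]
\item \textbf{A characterization of universal PACC learnability.} A real-valued class is learnable if and only if it shatters no infinite GCL tree, and one minimax Lagrangian rule learns every such class (Theorem~\ref{thm:main}). In particular, the equivalence of constrained and unconstrained learnability fails in the universal setting, already for $C[0,1]$ and one constraint.
\item \textbf{The statistical role of constraint qualifications.} Slater's condition and nonatomicity together make every class learnable. Neither can be dropped, and strong duality with attained multipliers cannot replace Slater's condition (Theorem~\ref{thm:cq}).
\item \textbf{All optimal rates for binary classes.} Every class falls into one of five regimes, each identified combinatorially. The middle regime, which contains halfspaces, has a sharp constant that depends neither on the class nor on the number of constraints (Theorem~\ref{thm:rates}).
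\end{enumerate}

\medskip\noindent\textbf{Tools developed along the way.}
Both players in our game have uncountably many moves, so the measurable strategies of \cite{BHMHY21} are not available. We obtain a countable rank by \emph{lifting the game to probability measures on positions} (Lemma~\ref{lem:rank}). The rank yields \emph{blocking sets} of forbidden patterns, and a compactness argument turns each of them into an observable approximation bound (Lemmas~\ref{lem:blocking} and~\ref{lem:compact}).

\subsection{Related work and scope}

\paragraph{Constrained learning.}
Empirical minimization with a tolerance on the constraints, over a fixed class or a growing union of VC classes, is classical in Neyman--Pearson classification \cite{SN05} and underlies \cite{CR20}. Distribution-free Neyman--Pearson rates for VC classes are classified, up to logarithms, in \cite{KK24}. The dual methods of \cite{CPCR23,RPK26} give sufficient conditions for particular algorithms. Our lower bounds apply to all algorithms that return a single predictor.

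\paragraph{Universal rates.}
Bousquet, Hanneke, Moran, van Handel and Yehudayoff \cite{BHMHY21} introduced infinite Littlestone and VCL trees, together with the use of ordinal games and pattern avoidance, to classify realizable learning curves. Hanneke and Moran \cite{HM26} settled the agnostic case. In both theories every class is learnable. A tree obstruction to consistency appears in \cite{CHK26}, where it is caused by unbounded losses. Our upper bounds on rates use the predictors of \cite{BHMHY21} and, as \cite{HM26} does, the relabeling device of \cite{HKLM22}.

\paragraph{Other borrowed ideas.}
A single node of a GCL tree is a form of Talagrand's witness to the failure of the Glivenko--Cantelli property \cite{Tal96}; see also \cite{vH13}. Lemma~\ref{lem:compact} adapts his weak compactness argument. Imitating a nonatomic law by a random discrete one is familiar from \cite{DG90}, and our way of merging countably many bounds is in the spirit of \cite{DP94}. Unfolding a game with witnesses is standard \cite[\S21]{Kec95}. The logarithm in our rates arises as in adaptive estimation \cite{Lep90,BL96}, and the learner of Lemma~\ref{lem:upperL} is modeled on Hodges' superefficient estimator.

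\paragraph{Outline.}
Section~\ref{sec:setting} gives the setting and defines the trees. Section~\ref{sec:results} states the theorems and Section~\ref{sec:proofs} proves them. Appendix~\ref{sec:examples} works out the examples.

\section{Problem Setting and the Three Trees}\label{sec:setting}

Let $\X$ be a Polish space and $\mathcal Y$ a standard Borel space. The prediction set $\V$ is either $\R$ or $\{-1,1\}$, and a \emph{predictor} is a universally measurable map $\X\to\V$. Fix $m\ge1$, losses $\ell_0,\dots,\ell_m:\V\times\mathcal Y\to\R$, and a class $\F$ of Borel predictors. An \emph{instance} is a tuple of laws $\D_0,\dots,\D_m$ on $\X\times\mathcal Y$. With $\Rk_i(\phi)\triangleq\E_{\D_i}\ell_i(\phi(X),Y)$, the problem is
\[
\boxed{P^\star_\F\triangleq\inf_{f\in\F}\Rk_0(f)\quad\text{subject to}\quad\Rk_i(f)\le0,\ \ 1\le i\le m.}\tag{CSL}
\]
The instance is \emph{feasible} if some $f\in\F$ meets the constraints. It satisfies \emph{Slater's condition} if some $f\in\F$ meets them strictly. The error of a predictor is
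\[
\Err(\phi)\triangleq\max\{0,\ \Rk_0(\phi)-P^\star_\F,\ \Rk_1(\phi),\dots,\Rk_m(\phi)\}.
\]

\subsection{Universally Learnable Classes}

A \emph{learner} receives $n$ independent examples from each $\D_i$, may toss coins during training, and returns one deterministic predictor $\hp_n$. It is universally measurable, and may depend on $\F$ and on the losses.

\begin{definition}[Universal PACC learnability]\label{def:pacc}
$\F$ is \emph{learnable} for the given losses if some learner satisfies $\Err(\hp_n)\to0$ in probability on every feasible instance.
\end{definition}

This is \cite[Definition~1]{RPK26}, with feasibility made explicit, and with coins and outputs outside $\F$ allowed. These allowances strengthen the lower bounds. For dense classes such as the Gaussian RKHS, our learner does return a member of $\F$.

\begin{assumption}[Loss regularity]\label{ass:loss}
Each $\ell_i$ is Borel, satisfies $|\ell_i|\le1$, and is $L$-Lipschitz in its first argument. We take $L\ge2$, and $L=2$ when $\V=\{-1,1\}$.
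\end{assumption}

\begin{assumption}[Measurability]\label{ass:class}
$\F$ is a countable union of nonempty \emph{pieces} $\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto f_\theta(x)$ is bounded and Borel. The bound may depend on the piece.
\end{assumption}

For binary classes, Assumption~\ref{ass:class} is the usual Suslin condition of \cite{BHMHY21,HM26}.

Let $\M$ be the average of the $m+1$ feature marginals, and put $\Delta(f,g)\triangleq\int\min\{|f-g|,1\}\,d\M$. Then
\begin{equation}\label{eq:lip}
\E_{\D_i}\bigl|\ell_i(f(X),Y)-\ell_i(g(X),Y)\bigr|\le(m+1)L\,\Delta(f,g).
\end{equation}
The learner obtains iid points $U_1,U_2,\dots\sim\M$ by letting $U_l$ be the $l$-th feature of an independently and uniformly chosen dataset. We write $\Delta_n$ for the empirical version of $\Delta$ on $U_1,\dots,U_n$, and $\hR_i$ for empirical risks.

A \emph{sieve} is a sequence $g_1,g_2,\dots$ of Borel predictors that is $\Delta$-dense among all predictors, for every $\M$. For example, take the simple functions with values in $\V\cap\mathbb Q$ over a countable algebra that generates the Borel sets. We fix an arbitrary sieve throughout.

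\subsection{Littlestone, VCL and GCL Trees}

For binary classes, recall two structures from \cite{BHMHY21}. In an \emph{infinite Littlestone tree}, each node is a point of $\X$ and has one child for each label. In an \emph{infinite VCL tree}, each node at depth $k\ge0$ is a $(k+1)$-tuple of points and has one child for each labeling. A class shatters such a tree if every finite path from the root is consistent with one of its members.

Our tree is defined for both choices of $\V$. A \emph{pattern} $\pi=(c,\gamma,x,\sigma)$ consists of a \emph{level} $(c,\gamma)\in\R\times(0,1]$, points $x\in\X^d$ and signs $\sigma\in\{-1,1\}^d$, for some $d\ge1$. A function $f$ \emph{realizes} $\pi$ if $\sigma_l(f(x_l)-c)\ge\gamma$ for all $l\le d$. A \emph{Cantor set} is a homeomorphic copy of $\{0,1\}^\N$.

\begin{definition}[Glivenko--Cantelli--Littlestone tree]
In an \emph{infinite GCL tree}, each node carries a Cantor set $C\subseteq\X$ and a level $(c,\gamma)$. It has one child for every pattern at that level on finitely many distinct points of $C$. The class $\F$ \emph{shatters} the tree if, for every infinite branch $\pi_1,\pi_2,\dots$, a single $f\in\F$ realizes all the $\pi_k$.
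\end{definition}

The margins $\gamma$ may tend to zero along a branch. In contrast to the first two trees, whole infinite branches must be realized. For binary classes every level can be replaced by $(0,1)$.

\section{Universal Learnability under Constraints}\label{sec:results}

\subsection{Main Theorem}

\begin{definition}[Observable modulus]\label{def:modulus}
An \emph{observable modulus} for $\F$ is a sequence of universally measurable statistics $t_n=t_n(U_1,\dots,U_n)\in[0,1]$ with the following property. For every $\M$, almost surely, $t_n\to0$ and each $f\in\F$ satisfies $\min_{j\le n}\Delta_n(f,g_j)\le t_n$ for all sufficiently large $n$.
\end{definition}

Given a modulus, set $\lambda_n\triangleq(t_n+n^{-1/4})^{-1/2}$ and consider the minimax Lagrangian rule
\begin{equation}\label{eq:learner}
\boxed{\hp_n\in\mathop{\rm arg\,min}_{g\in\{g_1,\dots,g_n\}}\ \max_{\mu\ge0,\ \|\mu\|_1\le\lambda_n}\Bigl\{\hR_0(g)+\sum_{i=1}^m\mu_i\hR_i(g)\Bigr\}.}
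\end{equation}
For lower bounds we use the \emph{ramp problem}. It has $m=1$, labels $y=(c,\gamma,\sigma)$, and
\[
\ell_0(u,y)=\ell_1(u,y)=\ell(u,y)\triangleq-\sigma\,\mathrm{clip}_{[-\gamma,\gamma]}(u-c).
\]
When $\V=\{-1,1\}$ we only use $(c,\gamma)=(0,1)$, so that labels are signs and $\ell(u,\sigma)=-u\sigma$. The task is then to minimize the error rate under $\D_0$, subject to an error rate of at most $1/2$ under $\D_1$.

\begin{theorem}[Characterization of universal PACC learnability]\label{thm:main}
Under Assumption~\ref{ass:class}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\F$ is learnable for every $m$ and all losses satisfying Assumption~\ref{ass:loss}.
\item For the ramp problem, some learner has $\Err(\hp_n)\to0$ in probability on every instance that satisfies Slater's condition.
\item $\F$ shatters no infinite GCL tree.
\item $\F$ has an observable modulus.
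\end{enumerate}
When they hold, rule \eqref{eq:learner} has $\Err(\hp_n)\to0$ almost surely on every feasible instance. They hold for $\F$ as soon as they hold for each of its pieces.
\end{theorem}

\begin{corollary}\label{cor:examples}
The following classes are learnable: the RKHS of any bounded continuous kernel, the bounded Lipschitz functions, the convex polygons in $\R^2$, and the finite subsets of $[0,1]$. The following are not: $C[0,1]$, the closed convex subsets of $\R^2$, and the countable subsets of $[0,1]$.
\end{corollary}

\begin{remark}[Why an infinite tree is needed]
The finite and the countable subsets of $[0,1]$ have the same projection on every finite set, and the same $\Delta$-closure for every $\M$. Hence no criterion based on finite projections or on covering numbers can characterize learnability. The positive examples in Corollary~\ref{cor:examples} are countable unions of Glivenko--Cantelli classes, and could also be treated by structural risk minimization. Proposition~\ref{prop:notsigma} exhibits a learnable class that is not such a union.
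\end{remark}

\begin{remark}[Comparison with dual ERM]
Rule \eqref{eq:learner} takes the minimum and the maximum in the opposite order to the dual learner of \cite{RPK26}, so no predictor has to be recovered from a multiplier. Any countable norm-dense subset of the Gaussian RKHS is a sieve. With that choice the rule is proper, and it learns the RKHS with no residual on every feasible instance.
\end{remark}

\subsection{The Role of Constraint Qualifications}

\begin{theorem}\label{thm:cq}
Let Assumption~\ref{ass:loss} hold.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item \textbf{Both conditions.} For every class $\F$, rule \eqref{eq:learner} with $t_n=0$ has $\Err(\hp_n)\to0$ almost surely whenever $\M$ is nonatomic and Slater's condition holds.
\item \textbf{Slater's condition alone.} If $\F$ shatters an infinite GCL tree, every learner fails on some instance of the ramp problem that satisfies Slater's condition.
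\item \textbf{Nonatomicity and strong duality alone.} Let $\F$ consist of all Borel maps $[0,1]\to[0,1]$. There are two losses, linear on $[0,1]$, for which every learner fails on some instance that has Lebesgue marginals, zero duality gap, and attained primal and dual optima.
\end{enumerate}
\end{theorem}

Part (i) is an easy consequence of the density argument of \cite{RPK26}, included for contrast. Appendix~A of that paper leaves open whether the Slater margin is an information-theoretic barrier. Part (iii) gives a qualitative answer: at margin zero, the decomposable envelope cannot be learned at all.

\subsection{Optimal Rates for Binary Classes}

Write $e_n\triangleq\E\,\Err(\hp_n)$ and $\rho_n\triangleq\sqrt{(\log n)/n}$, with natural logarithms. A learner \emph{achieves} a bound on $e_n$ if the bound holds on every feasible instance, with implied constants that may depend on the instance.

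\begin{theorem}[Five regimes]\label{thm:rates}
Let $\V=\{-1,1\}$, let $|\F|\ge2$, and let Assumption~\ref{ass:class} hold. Exactly one of the following cases occurs. The upper bounds hold for every $m$ and all losses satisfying Assumption~\ref{ass:loss}. The lower bounds hold for the ramp problem.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item \textbf{$\F$ is finite.} The rate $O(e^{-\psi(n)})$ is achievable for each $\psi(n)=o(n)$, but $e^{-\Omega(n)}$ is not.
\item \textbf{$\F$ is infinite and shatters no infinite Littlestone tree.} The rate $o(\rho_n)$ is achievable, but $O(r_n)$ is not achievable for any fixed sequence $r_n=o(\rho_n)$.
\item \textbf{$\F$ shatters an infinite Littlestone tree but no infinite VCL tree.} The bound $\limsup_n e_n/\rho_n\le1$ is achievable, and $1$ cannot be replaced by a smaller constant.
\item \textbf{$\F$ shatters an infinite VCL tree but no infinite GCL tree.} Convergence $e_n\to0$ is achievable, but $O(r_n)$ is not achievable for any fixed $r_n\to0$.
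\item \textbf{$\F$ shatters an infinite GCL tree.} Convergence $e_n\to0$ is not achievable.
\end{enumerate}
\end{theorem}

\begin{center}\small
\begin{tabular}{@{}clll@{}}
\toprule
Case & Example & Without constraints \cite{HM26} & With constraints\\
\midrule
(i) & two classifiers & $e^{-n}$ & $e^{-o(n)}$\\
(ii) & thresholds on $\N$ & $e^{-o(n)}$ & $o(\sqrt{\log n/n})$\\
(iii) & halfspaces in $\R^d$ & $o(n^{-1/2})$ & $\sqrt{\log n/n}$\\
(iv) & convex polygons & arbitrarily slow & arbitrarily slow\\
(v) & closed convex sets in $\R^2$ & arbitrarily slow & not learnable\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}[The logarithm]
Rejecting an optimal predictor that lies on the constraint boundary can cost a constant. To keep the \emph{expected} error small, a learner must reject it with probability at most about $n^{-1/2}$, which forces a tolerance of $\rho_n$. This is compatible with the $n^{-1/2}$ bounds for VC classes at a prescribed confidence level \cite{CR20}.
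\end{remark}

\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:main} along the cycle (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a). Section~\ref{sec:nec} gives the second implication, and Sections~\ref{sec:game} and~\ref{sec:approx} prepare the third. Sections~\ref{sec:upper} and~\ref{sec:lower} treat the rates. Section~\ref{sec:assembly} assembles all three theorems.

\subsection{A Shattered Tree Defeats Every Learner}\label{sec:nec}

\begin{lemma}\label{lem:nec}
If $\F$ shatters an infinite GCL tree, then condition \textup{(b)} of Theorem~\ref{thm:main} fails. Assumption~\ref{ass:class} is not needed.
\end{lemma}

\begin{proof}
\emph{Step 1: a gate.} Let the root be $(C_0,c_0,\gamma_0)$ and fix $x_0\in C_0$. The child with sign $-1$ at $x_0$ supplies $f_0\in\F$ with $f_0(x_0)\le c_0-\gamma_0$. We will build a branch through the child with sign $+1$ at $x_0$.

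If $\V=\R$, put $\kappa=\gamma_0/2$, $y^{\rm o}=(c_0+\kappa,\kappa,+1)$ and $y^{\rm c}=(c_0-\kappa,\kappa,-1)$. If $\V=\{-1,1\}$, put $\kappa=1$, $y^{\rm o}=(0,1,+1)$ and $y^{\rm c}=(0,1,-1)$. In both cases, for $u\in\V$,
\[
\ell(u,y^{\rm o})=\begin{cases}\kappa,&u\le c_0,\\-\kappa,&u\ge c_0+\gamma_0,\end{cases}
\qquad
\ell(u,y^{\rm c})=\begin{cases}\kappa,&u\ge c_0,\\-\kappa,&u\le c_0-\gamma_0.\end{cases}
\]
The objective law is always $\D_0=\delta_{(x_0,y^{\rm o})}$. For a law $Q$ of examples whose labels have level $(c,\gamma)$, define the \emph{block}
\[
B(Q)\triangleq\frac{\gamma\,\delta_{(x_0,y^{\rm c})}+\kappa\,Q}{\gamma+\kappa}.
\]
Every risk under $Q$ lies in $[-\gamma,\gamma]$. Hence, under $B(Q)$, the risk of $f_0$ is at most $0$, and the risk of any $\phi$ with $\phi(x_0)\ge c_0$ is at least $0$. Two cases matter.
\begin{itemize}[itemsep=1pt]
\item If the sign under $Q$ is uniform and independent of $x$, these risks equal $-\gamma\kappa/(\gamma+\kappa)$ and $\gamma\kappa/(\gamma+\kappa)$, respectively.
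\item If $Q$ is uniform on the examples of a pattern, the second risk is $0$ when $\phi$ realizes the pattern. The first is negative unless $f_0$ realizes the pattern with all signs reversed.
\end{itemize}

\emph{Step 2: the branch.} Suppose a learner satisfies (b), and let $G_n$ be the event $\{\hp_n(x_0)<c_0\}$. Let $n_0=1$. Let $D^0$ be uniform on the two examples $(x_0,(0,1,\pm1))$, so that all risks under $D^0$ vanish. At stage $k\ge1$, let $(C_k,c_k,\gamma_k)$ be the current node and put $p_k=2^{-k}/(8n_{k-1})$. Let $Q_k$ draw a point from a nonatomic law on $C_k$, with an independent uniform sign at level $(c_k,\gamma_k)$.

Consider the constraint law $(1-p_k)D^{k-1}+p_kB(Q_k)$. Under it $f_0$ is strictly feasible, and every $\phi$ with $\phi(x_0)\ge c_0$ violates the constraint by a fixed positive amount. So there is $n_k>n_{k-1}$ with $\Pr(G_{n_k})\ge7/8$.

Now draw $d$ iid examples from $Q_k$, and replace $Q_k$ by their empirical law. Averaged over this draw, the law of the learner's data changes by at most $n_k^2/d$ in total variation, since the two experiments can be coupled until one of the $d$ examples is sampled twice. The $d$ points are almost surely distinct, and $f_0$ realizes the reversed pattern with probability at most $2^{-d}$. For large $d$ we can therefore fix a pattern $\pi_k$ on distinct points, with uniform law $Q_{\pi_k}$, such that $f_0$ has negative risk under $B(Q_{\pi_k})$ and
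\[
\Pr(G_{n_k})\ge3/4\quad\text{under}\quad D^k\triangleq(1-p_k)D^{k-1}+p_kB(Q_{\pi_k}).
\]
Move to the child $\pi_k$ and continue.

\emph{Step 3: the limit.} The laws $D^k$ converge in total variation to a mixture $\D_1$ of $D^0$ and the blocks $B(Q_{\pi_k})$, all with positive weight. Thus $f_0$ is strictly feasible for $\D_1$. Some $f^\star\in\F$ realizes the whole branch, so $\Rk_1(f^\star)=0$ and $P^\star_\F\le\Rk_0(f^\star)=-\kappa$. The distance from $\D_1$ to $D^k$ is at most $\sum_{l>k}p_l\le1/(8n_k)$. Hence $\Pr(G_{n_k})\ge5/8$ under $\D_1$, for every $k$. On $G_{n_k}$ we have $\Err(\hp_{n_k})\ge2\kappa$, contradicting (b).
\end{proof}

\subsection{Game-Related Lemmata}\label{sec:game}

We use four classical facts about Polish spaces.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item If $A$ is analytic, so is the set of probability measures $\nu$ with $\nu(A)=1$ \cite[29.26]{Kec95}.
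\item An analytic subset of a product has a universally measurable selector on its projection \cite[18.1]{Kec95}.
\item An analytic well-founded relation has countable rank \cite[31.1]{Kec95}.
\item Let $P$ be a nonatomic probability measure and let $Z_d\subseteq\X^d$ be $P^d$-null for each $d$. Then there is a Cantor set such that no tuple of its distinct points lies in any $Z_d$. This is Mycielski's theorem \cite{Myc67}, transported from Lebesgue measure by the isomorphism theorem for measures.
\end{enumerate}

Fix one piece $\{f_\theta\}$ of $\F$. We may take $\Theta=\N^\N$, since this space maps continuously onto every nonempty Polish space. Let $\Pi$ be the Polish space of patterns with rational levels. The set of pairs $(\theta,\pi)$ such that $f_\theta$ realizes $\pi$ is Borel. It is therefore the projection of a closed set $\mathsf C\subseteq\N^\N\times\Pi\times\N^\N$.

A \emph{position} is a finite sequence $p=(w_1,\pi_1,\dots,w_k,\pi_k)$, where $\pi_l\in\Pi$ and each $w_l$ is a finite list of finite strings of integers. It is \emph{alive} if there are $\theta,\omega_1,\dots,\omega_k\in\N^\N$ such that
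\begin{equation}\label{eq:alive}
(\theta,\pi_l,\omega_l)\in\mathsf C\quad\text{and}\quad w_l=(\theta|_l,\ \omega_1|_l,\dots,\omega_{l-1}|_l)\qquad\text{for all }l\le k.
\end{equation}
Here $|_l$ denotes the first $l$ digits. The set $\A_0$ of alive positions is analytic and contains the empty position $\varnothing$.

\emph{If every prefix of an infinite sequence $(w_1,\pi_1,w_2,\pi_2,\dots)$ is alive, then one $f_\theta$ realizes all the $\pi_l$.} Indeed, the lists $w_l$ force the witnesses for successive prefixes to converge, and $\mathsf C$ is closed.

A \emph{move} $a=(w,c,\gamma,P)$ consists of a list $w$, a rational level, and a nonatomic probability measure $P$ on $\X$. Moves form a standard Borel space. The \emph{random pattern of $(c,\gamma,P)$} has level $(c,\gamma)$, length $d\ge1$ with probability $2^{-d}$, iid points from $P$, and independent uniform signs. Let $T(p,a)$ be the law of $(p,w,\pi)$ for this random $\pi$. This is a Borel kernel. Define
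\[
\A_{\alpha+1}\triangleq\{p\in\A_\alpha:\ T(p,a)(\A_\alpha)=1\text{ for some move }a\},
\]
and take intersections at limit ordinals. By (F1), $\A_\alpha$ is analytic for every countable $\alpha$.

\begin{lemma}[Countable rank]\label{lem:rank}
If the piece shatters no infinite GCL tree, then $\varnothing\notin\A_\alpha$ for some countable $\alpha$.
\end{lemma}

\begin{proof}
Suppose that $\varnothing\in\A_\alpha$ for all countable $\alpha$. We construct a shattered tree.

\emph{Step 1: an infinite chain of measures.} For laws $\nu,\nu'$ on positions, write $\nu'\prec\nu$ if $\nu'(\A_0)=1$ and there is a law $\zeta$ on pairs $(p,a)$, with first marginal $\nu$, such that $\nu'=\int T\,d\zeta$. This relation is analytic by (F1). So is the set $\mathcal N$ of laws reachable from $\delta_\varnothing$ by finite descending chains.

If $\nu(\A_{\alpha+1})=1$, then (F2) selects a move $a(p)$ with $T(p,a(p))(\A_\alpha)=1$ for $\nu$-almost every $p$. This gives $\nu'\prec\nu$ with $\nu'(\A_\alpha)=1$. If $\prec$ were well-founded on $\mathcal N$, induction on $\alpha$ would show that every $\nu\in\mathcal N$ with $\nu(\A_\alpha)=1$ has rank at least $\alpha$. Then $\delta_\varnothing$ would have uncountable rank, contradicting (F3). Hence there is an infinite chain $\delta_\varnothing=\nu_0\succ\nu_1\succ\cdots$, with witnesses $\zeta_0,\zeta_1,\dots$

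\emph{Step 2: positions from which play can continue.} Disintegrate each $\zeta_k$ over $\nu_k$. The Borel kernels $p\mapsto\int T(p,a)\,\zeta_k(da\mid p)$ define a Markov chain that starts at $\varnothing$ and has law $\nu_k$ at time $k$. Choose Borel sets $Y^0_k\subseteq\A_0$ with $\nu_k(Y_k^0)=1$. Let $Y_k$ be the Borel set of positions from which the chain, started at time $k$, almost surely lies in $Y^0_l$ at every time $l\ge k$. Then $\varnothing\in Y_0$ and $Y_k\subseteq\A_0$. From any $p\in Y_k$ the chain moves into $Y_{k+1}$ almost surely. So some move $a=(w,c,\gamma,P)$ has $T(p,a)(Y_{k+1})=1$.

\emph{Step 3: Cantor sets.} For such $p$ and $a$, let $Z_d$ be the set of $x\in\X^d$ for which $(p,w,(c,\gamma,x,\sigma))\notin Y_{k+1}$ for some $\sigma$. It is $P^d$-null. By (F4) there is a Cantor set $C$ such that $(p,w,\pi)\in Y_{k+1}$ for \emph{every} pattern $\pi$ at level $(c,\gamma)$ on distinct points of $C$. Label the node $p$ by $(C,c,\gamma)$ and recurse, starting from $\varnothing$. All prefixes of every branch are alive, so the resulting tree is shattered.
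\end{proof}

\begin{definition}[Blocking set]
A universally measurable set $W\subseteq\Pi$ is \emph{blocking} if, for every rational level $(c,\gamma)$ and every nonatomic $P$, the random pattern of $(c,\gamma,P)$ lies in $W$ with positive probability. A function \emph{avoids $W$ on} a set of points if it realizes no pattern of $W$ whose points all lie in that set.
\end{definition}

\begin{lemma}[Countably many blocking sets suffice]\label{lem:blocking}
Suppose no piece of $\F$ shatters an infinite GCL tree. Then there are compact sets $\Lambda_N\subseteq\V$ and blocking sets $W_N=W_N(u_1,\dots,u_N)$, $N\ge1$, such that the following holds. For every sequence $u_1,u_2,\dots$ in $\X$ and every $f\in\F$, there is $N$ for which $f$ takes values in $\Lambda_N$ and avoids $W_N$ on $\{u_1,u_2,\dots\}$. Membership in $W_N$ is jointly universally measurable in the pattern and in $u_1,\dots,u_N$.
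\end{lemma}

\begin{proof}
Fix a piece and take $\alpha$ from Lemma~\ref{lem:rank}. Each $p\in\A_0\setminus\A_\alpha$ has a unique rank $r(p)<\alpha$ with $p\in\A_{r(p)}\setminus\A_{r(p)+1}$. For such $p$ and any list $w$, put
\[
W_{p,w}\triangleq\{\pi:\ (p,w,\pi)\notin\A_{r(p)}\}.
\]
This set is blocking because $p\notin\A_{r(p)+1}$. For all other $p$ put $W_{p,w}=\Pi$. Joint measurability holds because only countably many analytic sets are involved.

Fix $(u_l)$ and $f_\theta$. Start from $p=\varnothing$, and always choose the next list $w$ as \eqref{eq:alive} prescribes from $\theta$ and the witnesses chosen so far. If $f_\theta$ realizes some $\pi\in W_{p,w}$ on points of the sequence, pick $\omega$ with $(\theta,\pi,\omega)\in\mathsf C$ and pass to $(p,w,\pi)$. The new position is alive and has smaller rank. So the process stops, at a pair $(p,w)$ such that $f_\theta$ avoids $W_{p,w}$ on the sequence.

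This pair has a finite description: the piece, the lists, the rational levels, the signs, and the \emph{indices} of the points used. There are countably many descriptions. Give each a distinct number $N$ that is at least as large as all its indices. Let $W_N$ be the corresponding set $W_{p,w}$, and let $\Lambda_N$ contain the range of its piece. For unused $N$ take $W_N=\Pi$ and $\Lambda_N=\{1\}$.
\end{proof}

\subsection{An Approximation Lemma}\label{sec:approx}

For a compact $\Lambda\subseteq\V$ and a universally measurable $W\subseteq\Pi$, define
\[
a_{\Lambda,W}(j,n)\triangleq\sup\Bigl\{\min_{l\le j}\Delta_n(v,g_l)\ :\ v:\{U_1,\dots,U_n\}\to\Lambda\text{ avoids }W\text{ on its domain}\Bigr\},
\]
with $\sup\emptyset=0$. This is a supremum over $\Lambda^n$ of a Borel function of $v$ and of countably many universally measurable statistics. Its strict superlevel sets are preimages of analytic sets under these statistics, so it is universally measurable.

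\begin{lemma}[Blocking forces approximability]\label{lem:compact}
If $W$ is blocking then, for every $\M$, almost surely $a_{\Lambda,W}(j,n)\to0$ as $\min\{j,n\}\to\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the countable family of indicators of the following sets: the sections $\{x:(c,\gamma,x,\sigma)\in W\}$, the atoms of $\M$, and the sets $\{g_l\in I\}$ for intervals $I$ with rational or infinite endpoints. For each $e\in\mathcal I$, defined on $\X^d$, choose bounded continuous functions $e_q\to e$ in $L_1(\M^d)$. Let $\M_n$ be the empirical law of $U_1,\dots,U_n$. Almost surely, $\M_n\to\M$ weakly and
\[
\int|e-e_q|\,d\M_n^d\to\int|e-e_q|\,d\M^d\quad\text{for all }e\text{ and }q,
\]
by the strong law for bounded $U$-statistics. Fix such a sample path.

Suppose there are $\eps>0$, indices $j_k,n_k\to\infty$, and functions $v_k$ as in the supremum with $\min_{l\le j_k}\Delta_{n_k}(v_k,g_l)>\eps$. Let $Q_k$ be the law of $(U,v_k(U))$ for $U\sim\M_{n_k}$. These laws are tight, so along a subsequence they converge weakly to a law $Q$ on $\X\times\Lambda$ with first marginal $\M$. Replacing $e$ by $e_q$ and letting $q\to\infty$ gives
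\begin{equation}\label{eq:stable}
\int e(x)\psi(u)\,dQ_k^d\to\int e(x)\psi(u)\,dQ^d\qquad\text{for all }e\in\mathcal I,\ \psi\in C(\Lambda^d).
\end{equation}

We claim that $Q(\cdot\mid x)$ is a point mass for $\M$-almost every $x$. If $x$ is an atom of $\M$, then \eqref{eq:stable} shows that $v_k(x)$ and $v_k(x)^2$ converge to the first two conditional moments, so the conditional variance is zero. Suppose the claim fails off the atoms. Then there are a rational level $(c,\gamma)$ and an atomless set $D$ with $\M(D)>0$, on which both $Q(u>c+\gamma\mid x)$ and $Q(u<c-\gamma\mid x)$ are positive. The blocking property for $P=\M(\cdot\mid D)$ yields $d$ and $\sigma$ such that $E=\{x:(c,\gamma,x,\sigma)\in W\}$ has $\M^d(E\cap D^d)>0$. Take $e=\mathbf 1_E$ and
\[
\psi(u)=\prod_{l\le d}\bigl(\sigma_l(u_l-c)-\gamma\bigr)_+ .
\]
The right side of \eqref{eq:stable} is positive. The left side is zero for every $k$, because $v_k$ avoids $W$. This contradiction proves the claim.

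Thus $Q$ is the law of $(U,f(U))$ for some Borel $f:\X\to\Lambda$. Choose $l$ with $\Delta(f,g_l)<\eps$. The function $\min\{|u-g_l(x)|,1\}$ is a uniform limit on $\X\times\Lambda$ of finite sums of products $\mathbf 1\{g_l(x)\in I\}\psi(u)$. So \eqref{eq:stable} gives $\Delta_{n_k}(v_k,g_l)\to\Delta(f,g_l)<\eps$, which contradicts the choice of $v_k$.
\end{proof}

\subsection{Rate-Related Lemmata: Upper Bounds}\label{sec:upper}

Here and in Section~\ref{sec:lower}, $\V=\{-1,1\}$, so $\Delta(f,g)=\M(f\ne g)$. A law on $\X\times\V$ is \emph{realizable} if the infimum of the error rate over $\F$ is zero. We use three results of \cite[Sections 4 and 5]{BHMHY21}. All maps in them are universally measurable.
\begin{enumerate}[label=(B\arabic*),itemsep=1pt]
\item If $\F$ shatters no infinite Littlestone tree, there is a map from labeled samples to classifiers with the following property. For every realizable law, the output on $s$ iid examples has error rate exactly zero with probability tending to one as $s\to\infty$.
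\item If $\F$ shatters no infinite VCL tree, there is a map from labeled samples of size $b$ to functions $\Psi:\X^d\to\V^d$, $d\le b+1$, with the following property. For every realizable law, with probability tending to one as $b\to\infty$, the output satisfies $\Psi(X_1,\dots,X_d)\ne(Y_1,\dots,Y_d)$ almost surely on fresh examples.
\item Given such a $\Psi$, the one-inclusion predictor has leave-one-out error at most $d/(k+1)$ on every sequence of $k+1$ examples whose labels differ from $\Psi$ on all $d$-tuples of distinct indices.
\end{enumerate}

Let $\mathcal K$ be the $\Delta$-closure of $\F$ among all classifiers. Let $\mathfrak R_n\triangleq\E\sup_{h\in\F}\frac1n\sum_{l\le n}\epsilon_lh(U_l)$, with independent uniform signs $\epsilon_l$.

\begin{lemma}\label{lem:closure}
If $\F$ shatters no infinite VCL tree, then $\mathcal K$ is compact and $\mathfrak R_n\to0$. On a feasible instance, some $h^\star\in\mathcal K$ has $\Rk_0(h^\star)=P^\star_\F$ and $\Rk_i(h^\star)\le0$ for all $i\ge1$.
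\end{lemma}

\begin{proof}
Let $W$ be the coanalytic set of patterns in $\Pi$ that no member of $\F$ realizes. If $W$ were not blocking, an iid sequence from some nonatomic $P$ would almost surely have all its finite subsets shattered. Cutting it into tuples of lengths $1,2,\dots$ would give a shattered infinite VCL tree. So Lemma~\ref{lem:compact} applies to $a=a_{\V,W}$.

Every $h\in\F$ avoids $W$. By the strong law, $\min_{l\le j}\Delta(h,g_l)\le\E\limsup_na(j,n)$, and the right side tends to $0$ as $j\to\infty$. Hence $\F$ is totally bounded. Since $\Delta$ is complete, $\mathcal K$ is compact. Also $\mathfrak R_n\le2\,\E a(n,n)+\sqrt{2\log n/n}\to0$. Finally, take a limit point of a feasible minimizing sequence and apply \eqref{eq:lip}.
\end{proof}

The next two learners build candidates from $o(n)$ of the points $U_l$. They compute the risks $\hR_i$ on the remaining $n'=n-o(n)$ examples of each dataset. They also set aside a fresh sample $S$ of $\lceil n^{3/4}\rceil$ points $U_l$, on which $\hD$ denotes the empirical disagreement. Put $b=\lceil\log\log n\rceil$. If $n$ is too small or no candidate qualifies, the output is arbitrary. Note that $\Err\le2$ always.

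\begin{lemma}\label{lem:upperV}
If $\F$ shatters no infinite VCL tree, then $\limsup_ne_n/\rho_n\le1$ is achievable.
\end{lemma}

\begin{proof}
\emph{Step 1: covers.} Take $b+k$ unlabeled points. For every labeling of the first $b$, compute $\Psi$ from (B2). For every labeling of the other $k$ that differs from $\Psi$ on all tuples of distinct indices, record the predictor of (B3). By Sauer's lemma, at most $2^b(k+1)^b$ predictors are recorded.

Consider the labels given by $h^\star$, which define a realizable law. For large $n$, the conclusion of (B2) holds with probability at least $3/4$. In that case the recorded predictor has expected distance at most $(b+1)/k$ from $h^\star$, by (B3) and exchangeability. By Markov's inequality, with overall probability at least $1/2$ some recorded predictor is within $4(b+1)/k$ of $h^\star$. The union $\mathcal L(k)$ of $\lceil\log_2n\rceil$ independent repetitions has this property with probability at least $1-1/n$.

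\emph{Step 2: two scales.} Put $\mathcal L_1=\mathcal L(\lceil\log^2n\rceil)$, $\mathcal L_2=\mathcal L(\lceil n^{3/4}\rceil)$ and $r=1/\log n$. Then $\log|\mathcal L_1|=O(b^2)$ and $\log|\mathcal L_2|=O(b\log n)$. Keep
\[
\mathcal L\triangleq\{f\in\mathcal L_2:\ \hD(f,g)\le r\text{ for some }g\in\mathcal L_1\}.
\]
By Hoeffding's inequality, all these distances are estimated within $r/2$, except with probability $O(1/n)$. So, with probability $1-O(1/n)$, every member of $\mathcal L$ is within $2r$ of $\mathcal L_1$, and $\mathcal L$ contains some $f^\star$ with $\Delta(f^\star,h^\star)=o(n^{-1/2})$. Condition on an outcome of the unlabeled points for which this holds.

Compare each $f\in\mathcal L$ with a nearest member of $\mathcal L_1$. By \eqref{eq:lip}, the difference of their losses has variance $O(r)$. The maximal inequalities of Hoeffding and Bernstein show that $Z\triangleq\max_{i,\,f\in\mathcal L}|\hR_i(f)-\Rk_i(f)|$ satisfies
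\[
\E Z=O\Bigl(\sqrt{b^2/n}+\sqrt{rb\log n/n}+b\log n/n\Bigr)=o(\rho_n).
\]

\emph{Step 3: selection.} Let $\tau=\sqrt{\log n/n'}+n^{-1/2}$. Return a minimizer of $\hR_0$ among those $f\in\mathcal L$ with $\max_{i\ge1}\hR_i(f)\le\tau$. For large $n$ we have $\Rk_i(f^\star)\le n^{-1/2}$ for $i\ge1$. By Hoeffding's inequality, $f^\star$ is rejected with probability at most $mn^{-1/2}=o(\rho_n)$. If it is not rejected, then $\Err(\hp_n)\le\tau+2Z+o(n^{-1/2})$. Since $\tau=(1+o(1))\rho_n$, the claim follows.
\end{proof}

To go below $\rho_n$, the learner guesses that some simple predictors lie exactly on the constraint boundary. It then measures nearby candidates against them, which has small variance.

\begin{lemma}\label{lem:upperL}
If $\F$ shatters no infinite Littlestone tree, then $e_n=o(\rho_n)$ is achievable.
\end{lemma}

\begin{proof}
Such a class shatters no infinite VCL tree, so Lemma~\ref{lem:closure} applies.

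\emph{Step 1: the learner.} From $b$ unlabeled points form a \emph{list} $(h_1,h_2,\dots)$ as follows. For $s=1,\dots,b$ in turn, append the outputs of (B1) on all labelings of the first $s$ points. Form $\lceil8\log n\rceil$ independent lists. Their entries are the \emph{candidates}, and there are $O(\log^2n)$ of them. For a large constant $C=C(m)$ put
\[
w(f,g)\triangleq C\rho_n\bigl(\hD(f,g)+n^{-1/4}\bigr)^{1/2}.
\]
A list \emph{vetoes} a candidate $f$ if, for some $i\ge1$ and some $j$,
\[
\hD(f,h_l)>0\ \text{ for all }l\le j,\qquad|\hR_i(h_j)|\le3\rho_n,\qquad\hR_i(f)-\hR_i(h_j)>w(f,h_j).
\]
Call $f$ \emph{admissible} if it agrees on $S$ with some member of $\F$, has $\max_{i\ge1}\hR_i(f)\le3\rho_n$, and is vetoed by at most half of the lists. Return an admissible candidate that minimizes $\hR_0$.

\emph{Step 2: a good event.} Fix the instance and $\eta>0$. For $i\ge1$, let $\mathcal Z_i$ be a finite $\eta$-net of the compact, possibly empty, set $\{h\in\mathcal K:\Rk_i(h)=0\}$, chosen inside that set. Call a list \emph{good} if its first $J$ entries have two properties. They include $h^\star$ and all members of every $\mathcal Z_i$, up to null sets. Each of their constraint risks is either $0$ or at least $\gamma$ in absolute value. By (B1) we can fix $J$, and then $\gamma>0$, so that a list is good with probability at least $3/4$ for all large $n$.

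With probability $1-O(1/n)$, the following hold for all candidates $f,g$ and all $i$.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item More than half of the lists are good.
\item $|\hD(f,g)-\Delta(f,g)|\le n^{-1/4}$. Moreover, $\Delta(f,g)=0$ implies $\hD(f,g)=0$, and $\hD(f,g)=0$ implies $\Delta(f,g)\le n^{-2/3}$.
\item $|(\hR_i-\Rk_i)(f)|\le3\rho_n$ and $|(\hR_i-\Rk_i)(f)-(\hR_i-\Rk_i)(g)|\le w(f,g)$.
\item If $f\in\mathcal K$, then $f$ agrees on $S$ with a member of $\F$. Any $f$ that so agrees has $\Delta(f,\mathcal K)\le\eps_n\triangleq\mathfrak R_{|S|}+n^{-1/4}$.
\end{enumerate}
Items (1) and (2) follow from Hoeffding's inequality and the bound $(1-n^{-2/3})^{|S|}\le e^{-n^{1/12}}$. Item (3) follows from Hoeffding's and Bernstein's inequalities, with \eqref{eq:lip} and (2). The first part of (4) holds almost surely. The second follows by applying symmetrization and McDiarmid's inequality to $\sup_{h\in\F}(\Delta-\hD)(f,h)$.

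Work on this event, with $n$ large.

\emph{Step 3: a copy of $h^\star$ is admissible.} Let $f^\star$ be a candidate equal to $h^\star$ almost everywhere. By (3) and (4), only the vetoes need checking. A veto by a good list would have $j\le J$, by (2). Then $|\Rk_i(h_j)|\le6\rho_n<\gamma$, so $\Rk_i(h_j)=0$. Now (3) gives
\[
\hR_i(f^\star)-\hR_i(h_j)\le\Rk_i(f^\star)+w(f^\star,h_j)\le w(f^\star,h_j),
\]
a contradiction. Hence $f^\star$ is admissible, and $\Rk_0(\hp_n)-P^\star_\F\le2\max_f|\hR_0(f)-\Rk_0(f)|$. This maximum over candidates has expectation $O(\sqrt{b/n})=o(\rho_n)$.

\emph{Step 4: admissible candidates are nearly feasible.} Let $f$ be admissible, with $\Rk_i(f)>0$ for some $i\ge1$. Then $\Rk_i(f)\le6\rho_n$ and $\Delta(f,\mathcal K)\le\eps_n\to0$. For large $n$, every classifier with these properties is within $2\eta$ of $\mathcal Z_i$. Otherwise, by compactness, a sequence of exceptions would have a limit point in $\{h\in\mathcal K:\Rk_i(h)=0\}$ at distance at least $2\eta$ from the net.

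Some good list does not veto $f$. In that list choose $j\le J$ with $\Rk_i(h_j)=0$ and $\Delta(f,h_j)\le2\eta$. There are two cases.
\begin{itemize}[itemsep=1pt]
\item If $\hD(f,h_l)=0$ for some $l\le j$, then $|\Rk_i(f)-\Rk_i(h_l)|=O(n^{-2/3})$. So $|\Rk_i(h_l)|<\gamma$, which forces $\Rk_i(h_l)=0$ and $\Rk_i(f)=O(n^{-2/3})$.
\item Otherwise the first two conditions for a veto hold at $(i,j)$, so the third fails. By (2) and (3), $\Rk_i(f)\le2w(f,h_j)\le2C\rho_n(2\eta+2n^{-1/4})^{1/2}$.
\end{itemize}
Therefore $\limsup_ne_n/\rho_n\le2C\sqrt{2\eta}$. The learner does not depend on $\eta$, so we may let $\eta\to0$.
\end{proof}

\subsection{Rate-Related Lemmata: Lower Bounds}\label{sec:lower}

\begin{lemma}[Change of measure]\label{lem:test}
Let $P_n,Q_n$ be laws with $\|dQ_n/dP_n-1\|_\infty\to0$ and $\chi^2(Q_n\|P_n)\le2\vartheta\rho_n^2$. Let $B_n$ be events depending on $n$ iid draws and on independent randomness whose law is the same in both experiments. If $\Pr_{P_n}(B_n)=O(n^{-\vartheta'})$ for some $\vartheta'>\vartheta$, then $\Pr_{Q_n}(B_n)\to0$.
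\end{lemma}

\begin{proof}
By Taylor expansion, under $Q_n$ the log-likelihood ratio of the sample has mean at most $(\vartheta+o(1))\log n$ and variance $O(\log n)$. Fix $\vartheta''\in(\vartheta,\vartheta')$. Chebyshev's inequality gives $\Pr_{Q_n}(B_n)\le n^{\vartheta''}\Pr_{P_n}(B_n)+o(1)\to0$.
\end{proof}

\paragraph{Lexicographic instances.}
The next two proofs share one construction. Take distinct points $x_0,x_1,\dots$, signs $\sigma_k$ with $\sigma_0=+1$, and $\eta\in(0,1/4]$. Take weights $a_k,\beta_k\ge0$ for $k\ge1$, and $a_0=1-\sum_{k\ge1}a_k$, such that
\begin{equation}\label{eq:weights}
\sum_{l>k}a_l\le\frac{a_k}2\ \ (k\ge0),\qquad\sum_{l>k}\beta_l\le\eta\beta_k\ \ (k\ge1),\qquad\sum_{l\ge1}\beta_l\le\eta.
\end{equation}
We set $\D_0=\sum_ka_k\delta_{(x_k,+1)}$, and will choose $\D_1$ so that
\begin{equation}\label{eq:lex}
\Rk_0(h)=-\sum_{k\ge0}a_kh(x_k),\qquad\Rk_1(h)=\frac12\sum_{k\ge1}\beta_k\bigl(h(x_k)-\sigma_kh(x_0)\bigr).
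\end{equation}
Write $\Rk_0(\sigma)=-\sum_ka_k\sigma_k$. Let $B_{k,n}$ be the event that $(\hp_n(x_0),\dots,\hp_n(x_k))$ is lexicographically smaller than $(\sigma_0,\dots,\sigma_{k-1},+1)$. Consider the first index at which $\hp_n$ differs from $\sigma$, and bound all later terms by \eqref{eq:weights}. This gives:
\begin{itemize}[itemsep=1pt]
\item[(L$+$)] if $\sigma_k=+1$, then $\Rk_0(\hp_n)\ge\Rk_0(\sigma)+a_k$ on $B_{k,n}$;
\item[(L$-$)] if $\sigma_k=-1$, then $\Rk_1(\hp_n)\ge(1-\eta)\beta_k$ off $B_{k,n}$.
\end{itemize}
The \emph{$k$-truncation} sets $a_l=\beta_l=0$ for $l>k$ and recomputes the masses at $x_0$. At stage $k$ we choose $a_k>0$ first, and then a large $n_k>n_{k-1}$ and a small $\beta_k>0$. All later weights are taken so small that \eqref{eq:weights} holds and $\sum_{l>k}(a_l+\beta_l)\le1/(2n_k^2)$. In both constructions, passing from the $k$-truncation to the final instance then changes probabilities at sample size $n_k$ by at most $1/n_k$.

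\begin{lemma}\label{lem:lowerI}
If $\F$ is infinite and $r_n=o(\rho_n)$, then $e_n=O(r_n)$ is not achievable.
\end{lemma}

\begin{proof}
Pick a point on which $\F$ is not constant, keep a label whose subclass is infinite, and repeat. This gives distinct points $x_k$, signs $\sigma_k$, and $h_k\in\F$ with $h_k(x_l)=\sigma_l$ for $l<k$ and $h_k(x_k)=-\sigma_k$. The loss is invariant under reversing both predictions and labels at a point. So we may assume that $\sigma_0=+1$ and $\sigma_k=-1$ for $k\ge1$.

Take $\eta=1/4$. Let $\D_1$ put mass $a_k$ on $x_k$. Let $\D_1(x_k,-1)-\D_1(x_k,+1)$ equal $\beta_k/2$ for $k\ge1$, and $\sum_l\beta_l/2$ for $k=0$. Then \eqref{eq:lex} holds, and $h_0$ is always feasible.

Suppose a learner achieves $O(r_n)$. At stage $k$, consider first the $k$-truncation with $\beta_k=0$. In this fixed instance $h_k$ is feasible. By (L$+$), applied with the signs of $h_k$, we get $\Pr(B_{k,n})=O(r_n)=O(n^{-1/3})$.

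Now set $\beta_k=\sqrt{a_k}\,\rho_n$. This changes four masses by $\beta_k/4$. Two of them were $a_k/2$, and two were at least $1/4$. The $\chi^2$ divergence is thus at most $\beta_k^2\bigl(\frac1{4a_k}+\frac12\bigr)\le\rho_n^2/2$. Lemma~\ref{lem:test}, with $\vartheta=1/4$, gives $\Pr(B_{k,n})\to0$.

Choose $n_k$ so large that $\Pr(B_{k,n_k})+1/n_k\le1/2$ and $kr_{n_k}\le\beta_k\le a_k$. By (L$-$), the final instance has $e_{n_k}\ge\frac38\beta_k$ for every $k$. This contradicts $e_n=O(r_n)$.
\end{proof}

\begin{lemma}\label{lem:lowerL}
Let $\F$ shatter an infinite Littlestone tree. For every learner and every $\eta\in(0,1/4]$, some feasible instance has $\limsup_ne_n/\rho_n\ge1-4\eta$.
\end{lemma}

\begin{proof}
Let $x_k$ be the node reached by the signs $\sigma_0,\dots,\sigma_{k-1}$. Nodes on a branch are distinct. Let $\D_1$ put mass $\beta_k/2$ on $(x_k,-1)$ for $k\ge1$, and the remaining mass on $x_0$, with
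\[
\D_1(x_0,+1)-\D_1(x_0,-1)=\tfrac12\sum_{k\ge1}\sigma_k\beta_k .
\]
Then \eqref{eq:lex} holds, and both masses at $x_0$ are at least $(1-\eta)/2$.

At odd stages take $\sigma_k=+1$ and any sufficiently small positive weights. For odd $k$, some member of $\F$ follows $\sigma$ before $x_k$ and predicts $-1$ at $x_k$. In the final instance it has $\Rk_1\le-(1-\eta)\beta_k<0$. Letting $k\to\infty$ shows that the final instance is feasible, with $P^\star_\F\le\Rk_0(\sigma)$.

At an even stage $k\ge2$, fix $a_k$ and put $\beta_k=(1-2\eta)\rho_n$. Write $\Pr_\pm$ for probabilities under the $k$-truncations with $\sigma_k=\pm1$. These differ only in the two masses of $\D_1$ at $x_0$, each by $\beta_k/2$. Their $\chi^2$ divergence is at most $\beta_k^2/(1-\eta)\le(1-2\eta)\rho_n^2$. By Lemma~\ref{lem:test}, one of two cases occurs.
\begin{itemize}[itemsep=1pt]
\item $\Pr_+(B_{k,n})\ge n^{-(1-\eta)/2}$ for infinitely many $n$. Take $\sigma_k=+1$ and such an $n_k$, large enough that $a_k(n_k^{-(1-\eta)/2}-1/n_k)\ge\rho_{n_k}$. By (L$+$), the final instance has $e_{n_k}\ge\rho_{n_k}$.
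\item $\Pr_-(B_{k,n})\to0$. Take $\sigma_k=-1$ and $n_k$ with $\Pr_-(B_{k,n_k})+1/n_k\le\eta$. By (L$-$), the final instance has $e_{n_k}\ge(1-\eta)^2\beta_k\ge(1-4\eta)\rho_{n_k}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of the Main Results}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (a)$\Rightarrow$(b) is immediate, and (b)$\Rightarrow$(c) is Lemma~\ref{lem:nec}.

\emph{(c)$\Rightarrow$(d).} We use only that no piece shatters an infinite GCL tree, which also proves the last sentence of the theorem. Take $\Lambda_N$ and $W_N=W_N(U_1,\dots,U_N)$ from Lemma~\ref{lem:blocking}. Put
\[
a_N(n)\triangleq a_{\Lambda_N,W_N}(n,n),\qquad t_n\triangleq\max_{N\le n}\min\{1/N,\ a_N(n)\}.
\]
Fix $N$ and condition on $U_1,\dots,U_N$. Then $W_N$ is a fixed blocking set, and $a_N(n)$ exceeds the corresponding quantity for $U_{N+1},\dots,U_n$ by at most $N/n$. By Lemma~\ref{lem:compact}, almost surely $a_N(n)\to0$ for every $N$.

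On this event $t_n\to0$. Moreover, for each fixed $N$ we eventually have $a_N(n)\le1/N$, and hence $t_n\ge a_N(n)$. Given $f\in\F$, the index $N$ from Lemma~\ref{lem:blocking} satisfies $\min_{j\le n}\Delta_n(f,g_j)\le a_N(n)$ for all $n\ge N$. So $(t_n)$ is an observable modulus.

\emph{(d)$\Rightarrow$(a).} Fix a feasible $f\in\F$, and put $\tau_n=t_n+n^{-1/4}=\lambda_n^{-2}$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely, for all large $n$, all $j\le n$ and all $i$,
\[
|\hR_i(g_j)-\Rk_i(g_j)|\le n^{-1/4},\qquad|\Delta_n(f,g_j)-\Delta(f,g_j)|\le n^{-1/4}.
\]
So eventually some $j\le n$ has $\Delta(f,g_j)\le\tau_n$. By \eqref{eq:lip}, $\hR_i(g_j)\le\Rk_i(f)+C\tau_n$ for all $i$, where $C=(m+1)L+1$. Comparing $\hp_n$ with $g_j$ in \eqref{eq:learner} gives
\[
\hR_0(\hp_n)+\lambda_n\max_{i\ge1}\bigl(\hR_i(\hp_n)\bigr)_+\le\Rk_0(f)+C\tau_n+C\sqrt{\tau_n}.
\]
Since $\tau_n\to0$, $\lambda_n\to\infty$ and $\hR_0\ge-1$, we obtain $\limsup_n\Rk_0(\hp_n)\le\Rk_0(f)$ and $\limsup_n\Rk_i(\hp_n)\le0$ for $i\ge1$. Applying this along a feasible minimizing sequence gives $\Err(\hp_n)\to0$ almost surely.
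\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cq}]
\emph{Part (i).} Let $f$ be feasible, let $f^{\rm sl}$ be strictly feasible, and let $\eta\in(0,1)$. By Lyapunov's convexity theorem, some measurable splice of the two has risks $(1-\eta)\Rk_i(f)+\eta\Rk_i(f^{\rm sl})$ for all $i$. It is strictly feasible. By \eqref{eq:lip}, some $g_j$ is then feasible with $\Rk_0(g_j)\le\Rk_0(f)+3\eta$. So the class $\{g_j\}$ has optimal value at most $P^\star_\F$. It has the modulus $t_n=0$, and the proof of (d)$\Rightarrow$(a) applies.

\emph{Part (ii)} is Lemma~\ref{lem:nec}.

\emph{Part (iii).} Let $\mathcal Y=\{0,1\}$, $\ell_0(u,y)=-\bar u$ and $\ell_1(u,y)=y\bar u$, where the bar denotes clipping to $[0,1]$. Both marginals are Lebesgue measure, written $|\cdot|$, and $\D_0$ is fixed. An instance is specified by $\beta(x)=\D_1(Y=1\mid X=x)$. We use only functions $\beta$ whose nonzero values are bounded below by some $p>0$. For these, $\mathbf 1\{\beta=0\}$ is primal optimal, the multiplier $1/p$ is dual optimal, and both values equal $-|\{\beta=0\}|$.

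Suppose a learner succeeds on all such instances. Let $G_n$ be the event that its clipped output has integral at most $1/4$. Put $E_0=\emptyset$ and $n_0=1$. At stage $k$, let $p_k=2^{-k}/(16n_{k-1})$, and let $\beta$ equal $1$ on $E_{k-1}$ and $p_k$ elsewhere. Off $G_n$ the violation is at least $p_k/4$. So $\Pr(G_{n_k})\ge7/8$ for some $n_k>n_{k-1}$.

Cut $[0,1]$ into $d$ equal intervals, and add each to $E_{k-1}$ independently with probability $p_k$. Call the result $E_k$. Averaged over $E_k$, the data for $\beta=\mathbf 1_{E_k}$ are within $n_k^2/d$ in total variation of the data just considered. For large $d$ we can thus fix $E_k$ such that $|E_k\setminus E_{k-1}|\le2p_k$, and $\Pr(G_{n_k})\ge3/4$ under $\beta=\mathbf 1_{E_k}$.

Let $E=\bigcup_kE_k$. Then $|E|\le1/8$ and $|E\setminus E_k|\le1/(8n_k)$. Under $\beta=\mathbf 1_E$ we have $P^\star_\F\le-7/8$ and $\Pr(G_{n_k})\ge5/8$ for all $k$. On $G_{n_k}$ the error is at least $5/8$, a contradiction.
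\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The root of a shattered GCL tree is an infinite set whose finite subsets are all shattered, so it yields a shattered infinite VCL tree. That in turn yields a shattered infinite Littlestone tree, which forces $\F$ to be infinite. Hence exactly one case occurs.

\emph{Part (i).} We may assume $\psi\ge1$. Put $\tau_n=\sqrt{2\psi(n)/n}\to0$, and minimize $\hR_0$ over those $h\in\F$ with $\max_{i\ge1}\hR_i(h)\le\tau_n$. All empirical risks are within $\tau_n$ of their means, except with probability $2(m+1)|\F|e^{-\psi(n)}$. On that event the output is exactly feasible and optimal for large $n$, because $\F$ is finite.

For the lower bound, choose $x_0$ at which $\F$ takes both values. Let $\D_0=\delta_{(x_0,+1)}$ and $\D_1(x_0,\pm1)=(1\mp\beta)/2$, so that $\Rk_1(h)=\beta h(x_0)$. An exponential rate at $\beta=0$ gives $\Pr(\hp_n(x_0)=-1)\le e^{-cn}$ for some $c\in(0,1)$ and all large $n$. At $\beta=c/2$ the likelihood ratio is at most $(1+\beta)^n$, so this probability still tends to zero. Then $e_n\to\beta>0$.

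\emph{Part (ii)} follows from Lemmas~\ref{lem:upperL} and~\ref{lem:lowerI}. \emph{Part (iii)} follows from Lemmas~\ref{lem:upperV} and~\ref{lem:lowerL}.

\emph{Part (iv).} Convergence follows from Theorem~\ref{thm:main} and $\Err\le2$. Let $x_0$ be the root of the VCL tree, and let $\D_1=\delta_{(x_0,+1)}$. The feasible subclass $\{h\in\F:h(x_0)=+1\}$ still shatters an infinite VCL tree. If $\D_0$ is realizable by this subclass, then $\Err$ is at least twice the error rate under $\D_0$. By \cite{BHMHY21}, such a class requires arbitrarily slow rates on realizable laws, even for randomized learners. That is, for no $r_n\to0$ does a learner have expected error rate $O(r_n)$ on all of them.

\emph{Part (v)} is Lemma~\ref{lem:nec}.
\end{proof}

\section{Conclusion}

In the universal setting, constraints change what can be learned. The learner must be able to observe a vanishing bound on its approximation error, and an infinite GCL tree is the only obstruction. When there is no such tree, a Lagrangian rule with a data-driven multiplier budget returns a single predictor that is asymptotically feasible and optimal. For binary classes, three trees and finiteness determine the optimal learning curve.

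\medskip\noindent\textbf{Limitations}
\begin{enumerate}[itemsep=1pt]
\item \emph{The results are statistical.} The general modulus is built from an ordinal rank, and we make no claim about computing it.
\item \emph{The learners are improper in general.} Rule \eqref{eq:learner} is proper when $\F$ contains a sieve. We do not characterize proper learnability, or learnability by predictors that randomize at test time.
\item \emph{Rates are classified for binary classes, over all feasible instances.} Real-valued classes, and restricted families of instances such as the strongly dual ones, may have other optimal rates.
\end{enumerate}

\appendix
\section{Worked Examples}\label{sec:examples}

We identify a set with its $\pm1$-valued indicator.

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
All the classes satisfy Assumption~\ref{ass:class} under their standard parameterizations. For the positive claims, it suffices to split each class into pieces, none of which realizes all patterns on distinct points of a Cantor set at a fixed level.
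\begin{itemize}[itemsep=1pt]
\item An RKHS ball of radius $Q$ has empirical Rademacher complexity at most $Q\sup_x\sqrt{K(x,x)/d}$ on $d$ points. This is below $\gamma$ for large $d$.
\item A $B$-bounded, $B$-Lipschitz function cannot take opposite signs at margin $\gamma$ on two points closer than $2\gamma/B$.
\item Polygons with at most $k$ vertices, and sets with at most $k$ points, are VC classes.
\end{itemize}
For the negative claims we exhibit trees. Give every node at depth $k$ the same Cantor set inside $(2^{-k-1},2^{-k})$. The positive points of a branch form a countable set that realizes it. With levels $(0,2^{-k})$, piecewise linear interpolation realizes each branch by a function that is also continuous at $0$.

For convex sets, place the Cantor set for depth $k$ in the $k$-th of a sequence of disjoint closed arcs of the unit circle, converging to a point outside all of them. The closed convex hull of the positive points of a branch meets the circle only in the closure of those points. So it realizes the branch.
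\end{proof}

\begin{proposition}\label{prop:notsigma}
Some learnable binary class is not a countable union of universal Glivenko--Cantelli classes.
\end{proposition}

\begin{proof}
Let $\X=\N\times\N^\N$. For $h\subseteq\X$, let $h_j$ be its part in the column $\{j\}\times\N^\N$. Write $z\le^*z'$ if $z(j)\le z'(j)$ for all but finitely many $j$. Let $\F$ consist of the sets $h$ such that every $h_j$ is finite, and $(|h_j|)_j\le^*z$ for every point $(i,z)\in h$. This is a Borel condition on sequences of finite tuples, so Assumption~\ref{ass:class} holds.

\emph{The class is learnable.} Given a GCL tree, label one point $(i,z)$ of the root positive. The $k$-th node after that meets some column $j_k$ in an infinite set. Label $k+z(j_k)$ of these points positive. A set $h$ that realizes this branch either has an infinite column, or has $|h_j|>z(j)$ for infinitely many $j$. So $h\notin\F$, and Theorem~\ref{thm:main} applies.

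\emph{It has no such decomposition.} Suppose $\F=\bigcup_j\F_j$ with each $\F_j$ universal Glivenko--Cantelli. No $\F_j$ shatters all finite subsets of a Cantor set, since it would then separate two independent samples of any size from a nonatomic law on that set.

Let $Z_{j,d}$ be the set of $z$ for which some labeling of $d$ distinct points of $\{j\}\times\{z':z'\ge z\}$ is not realized in $\F_j$. Then $\bigcup_dZ_{j,d}=\N^\N$. Every countable subset of $\N^\N$ has a $\le^*$-upper bound. So, for each $j$, some $Z_{j,d_j}$ is $\le^*$-cofinal.

For each $j$, pick $z_j\in Z_{j,d_j}$ with $(d_i)_i\le^*z_j$, together with a labeled sample that witnesses its membership. Let $h$ be the set of positive points of all these samples. Since $|h_j|\le d_j$ for all $j$, we have $h\in\F$. But $h$ realizes every one of the samples, so it belongs to no $\F_j$.
\end{proof}

\end{document}
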